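# Grazing Trajectories and a Logarithmic Anomaly in the WKB Expansion of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirono, Tanaka and Fukushima expanded the negative log-likelihood (NLL) of a diffusion model in the noise level $h$ of its sampler, which plays the role of Planck's constant. Their first-order term contains second derivatives of the score network. We ask what becomes of this term when the activation has a kink. We consider multilayer perceptrons of any depth and dimension whose activation is ReLU ($\delta=0$) or a swish, GELU or softplus of width $\delta$, and prove
$$\mathrm{NLL}_\delta(h)-\mathrm{NLL}_\delta(0)=-(\mathcal C+o(1))\,h\log\frac1{h+\delta^2}\qquad(h+\delta^2\to0).$$
We assume an analytic linear noising schedule, a Gaussian prior, a compactly supported Lipschitz data density, and a nondegeneracy condition. For every choice of weights, that condition holds for almost every time-dependent output bias in a finite-dimensional space of polynomials. The constant $\mathcal C\ge0$ is an explicit integral over the probability flow trajectories that are tangent to a kink of the network. When $\mathcal C>0$, the ReLU model has no first-order WKB coefficient, and all sufficiently weak noise strictly improves its likelihood. Nothing is assumed about the accuracy of the score.

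## 1. Introduction

A trained diffusion model can be sampled by the probability flow ODE, by the reverse SDE (Song et al., 2021), or by a family of SDEs with noise level $h$ that connects them (Zhang & Chen, 2023). For an imperfect score these samplers have different outputs, and experiments show that noise can help or hurt (Karras et al., 2022).

Hirono et al. (2024) study this dependence with a path integral. The ODE is its classical limit, and a Wentzel–Kramers–Brillouin (WKB) expansion gives $\mathrm{NLL}(h)=\mathrm{NLL}(0)+c_1h+\cdots$. They compute $c_1$ for four swish networks and obtain a negative estimate each time. Their formula does not determine this sign.

That formula differentiates the network twice. For a ReLU network the second derivatives are measures on the kinks, where neurons switch on or off. A trajectory that crosses a kink transversally integrates such a measure to a finite number, but this fails at a tangency. Tangent trajectories typically have probability zero. *Do they affect the expansion of the expected log-likelihood, and if so, in which direction?*

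We show that, under a generic condition, they contribute a term larger than every $O(h)$ effect, and that this term favors noise. The main results are these.

- We find the weak-noise law stated in the abstract, with its exact constant. It holds uniformly as $h$ and the activation width $\delta$ tend to zero.
- For ReLU, the NLL changes by $-(\mathcal C+o(1))h\log(1/h)$. For smooth activations, $c_1=-(2\mathcal C+o(1))\log(1/\delta)$. We characterize when $\mathcal C>0$.
- We show that a single measure, independent of the data, governs this anomaly for all sufficiently regular, compactly supported local functionals of the model density.

## 2. Related works

**Weak-noise expansions.** Hirono et al. (2024) derive the first-order term for smooth networks. Winterhalder (2026) also uses path integrals to compute perturbative corrections to deterministic samplers. These expansions are in integer powers of the noise variance. Our starting formula for the density is the Feynman–Kac representation of Huang et al. (2021). Reading it as an average of normalizing flows goes back to Hodgkinson et al. (2020).

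**Stochastic and deterministic sampling.** Cao et al. (2023) compare zero noise with large noise, to leading order in a small score error and for strongly log-concave marginals. Schaeffer et al. (2025) give evolution formulas and bounds for the KL divergence at general noise levels. In both works the effect of noise depends on how the score error is distributed in time. Our result needs neither a small error nor log-concavity, and the sign of the leading term does not depend on the error. We know of no earlier derivation of this term.

**Grazing.** Square-root singularities at tangencies are classical in impact dynamics (Nordmark, 1991). Simpson & Kuske (2015) study their random perturbations through return maps. Here the vector field is continuous, and the square root appears in the log-Jacobian of the flow. We also need a uniform bound on switchings of the kind proved by Sussmann (1982), and we include a proof of the case we use.

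## 3. Grazing trajectories of the probability flow

### 3.1 Models and samplers

The forward process on $\mathbb R^d$ is $dx_t=f\,dt+g(t)\,dW_t$, with $f=-\gamma(t)x$. We assume that $\gamma$ and $a:=g^2/2>0$ are real analytic near $[0,T]$. This covers the usual schedules once singular endpoints are cut off. The prior $\pi$ is a nondegenerate Gaussian.

Let $\sigma$ be a smooth function such that $\sigma(z)-z_+$ and each of its derivatives are $O(e^{-|z|/2})$ for $z\ne0$. Swish, GELU and softplus qualify. Put
$$\sigma_\delta(z)=\delta\,\sigma(z/\delta),\qquad \sigma_0(z)=z_+.$$
Fix the weights of a multilayer perceptron with input $y=(x,t)$ and an affine output layer. Let $\mathcal N_\delta$ be this network with activation $\sigma_\delta$. For $\delta>0$ it is an ordinary $\sigma$-network, with first-layer weights and hidden biases multiplied by $1/\delta$ and output weights by $\delta$.

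The score model and its probability flow drift are
$$s_\delta(x,t)=\mathcal N_\delta(x,t)+c(t),\qquad b_\delta=f-as_\delta,$$
where the output bias $c$ is a polynomial, possibly zero. The sampler runs
$$dx_t=(b_\delta-has_\delta)\,dt+\sqrt h\,g\,d\bar W_t \tag{1}$$
backward from $x_T\sim\pi$. We write $q^h_\delta$ for the density of $x_0$.

Let $b=b_0$ be the ReLU drift, $X_t(x)$ its flow from time $0$, and $y_t(x)=(X_t(x),t)$. The ReLU ODE has density
$$q^0_0(x)=\pi(X_T(x))\exp\int_0^T\nabla\cdot b(y_t(x))\,dt. \tag{2}$$

### 3.2 Walls and grazing points

Fixing which earlier neurons are active makes each preactivation of $\mathcal N_0$ an affine function of $y$. The zero sets of the nonconstant functions obtained in this way are the *walls*. List the distinct walls as $H_j=\{\ell_j=0\}$, where $\ell_j$ is a signed distance in $\mathbb R^{d+1}$, and let $w_j=\nabla_x\ell_j$.

The walls cut spacetime into closed *cells*. On a cell $P$, the drift agrees with an analytic field $b_P$. Put $V_P=\partial_t+b_P\cdot\nabla$. The normal velocity $\dot\ell_j=\partial_t\ell_j+w_j\cdot b$ is continuous.

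A *grazing point* of $H_j$ is a point with $0\le t\le T$ and $\ell_j=\dot\ell_j=0$. We call it *simple* if:

- it has $0<t<T$ and lies on no other wall;
- $\ddot\ell_j:=V_P^2\ell_j$ is nonzero there;
- its trajectory contains no other grazing point.

The two adjacent cells give the same value of $\ddot\ell_j$, because their fields differ by a multiple of $\ell_j$. Below, $\mathcal H^{d-1}$ is Hausdorff measure.

**Assumption G.**

- **(G1)** At every grazing point of $H_j$ in a cell $P$, the spacetime differentials of $\ell_j$ and $V_P\ell_j$ are linearly independent.
- **(G2)** The grazing points that are not simple form an $\mathcal H^{d-1}$-null set.

Higher-order tangencies and tangencies at corners are therefore allowed, provided they form a null set.

**Proposition 3.1.** *For every schedule and every choice of weights, there is an $n$ such that Assumption G holds for Lebesgue almost every polynomial $c$ of degree at most $n$.*

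The proof is in Appendix E.

### 3.3 The grazing measure

Let $S$ be the set of initial points whose trajectory has a simple grazing point. It is a $C^1$ hypersurface, possibly empty (Lemma B.3). For $x\in S$, let $t_*$ be the grazing time and $\{\ell=0\}$ the wall, oriented so that $\ddot\ell<0$. Put $w=\nabla_x\ell$ and $\alpha=-\ddot\ell$. Let $\kappa$ be the jump of $\nabla\cdot b$ from $\ell<0$ to $\ell>0$ at the grazing point.

Transport the normal backward along the trajectory, and set
$$\dot m_t=-\nabla b(y_t(x))^{\top}m_t,\qquad m_{t_*}=w,\qquad \Sigma=\int_0^{t_*}g(t)^2|m_t|^2\,dt.$$
To leading order, $h\Sigma$ is the variance of the displacement normal to the wall that the noise has produced by time $t_*$. The *grazing measure* is
$$\nu=\frac{\kappa^2\,\Sigma}{2\alpha\,|m_0|}\;\mathcal H^{d-1}\big|_S. \tag{3}$$
It is nonnegative and independent of the data. Parts of a wall along which the network has no kink have $\kappa=0$ and do not contribute.

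## 4. Log-likelihood at weak noise

### 4.1 The logarithmic anomaly

**Theorem 4.1.** *In the setting of Section 3, suppose Assumption G holds. Then $\nu$ is finite on bounded sets. Let $\Phi:\mathbb R^d\times(0,\infty)\to\mathbb R$ vanish for $x$ outside a ball, and let $\Phi$, $\partial_q\Phi$ and $\partial_q^2\Phi$ be locally Lipschitz in $(x,q)$. Put $\Psi=q^2\partial_q^2\Phi$. As $h+\delta^2\to0$ with $h>0$ and $\delta\ge0$,*
$$\int\big[\Phi(x,q^h_\delta)-\Phi(x,q^0_\delta)\big]dx=-\Big(\int\Psi(x,q_0^0(x))\,d\nu+o(1)\Big)\,h\log\frac1{h+\delta^2}. \tag{4}$$

On $S$, the value of $q_0^0$ is given by (2). If $\Phi$ is linear in $q$, the coefficient vanishes. Thus expectations of compactly supported Lipschitz observables do not see the anomaly.

**Corollary 4.2.** *Under the same assumptions, let $p$ be a compactly supported Lipschitz density. Put $\mathrm{NLL}_\delta(h)=-\int p\log q_\delta^h$ and $\mathcal C=\int p\,d\nu$. Then*
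$$\mathrm{NLL}_\delta(h)-\mathrm{NLL}_\delta(0)=-(\mathcal C+o(1))\,h\log\frac1{h+\delta^2}. \tag{5}$$

1. *For $\delta>0$, the WKB coefficient $c_1(\delta)=\partial_h\mathrm{NLL}_\delta(0)$ exists. As $\delta\to0$, it equals $-(2\mathcal C+o(1))\log(1/\delta)$.*
2. *$\mathcal C>0$ if and only if $p(x)\kappa(x)\neq0$ for some $x\in S$.*
3. *If $\mathcal C>0$, then $\partial_h\mathrm{NLL}_0(0)=-\infty$, and $\mathrm{NLL}_\delta(h)<\mathrm{NLL}_\delta(0)$ whenever $h>0$ and $h+\delta^2$ is small enough.*

*Proof.* For $\Phi=-p\log q$ we have $\Psi=p$, which gives (5) and item 3. Formula (7) below shows that, for $\delta>0$, the NLL is a smooth even function of $\sqrt h$. So $c_1(\delta)$ exists, and item 1 follows by dividing (5) by $h$ and letting $h\to0$. Item 2 holds because $\Sigma>0$ and the density in (3) is continuous on $S$. ∎

There is a simple sufficient condition for $\mathcal C>0$. Take a connected open piece of a wall, in $0<t<T$, that meets no other wall and across which $\nabla\cdot b$ jumps. Suppose all its points are reached from $\{p>0\}$ and trajectories cross it in both directions. Then $\dot\ell$ has zeros on it. They form a $(d-1)$-manifold by (G1), which contains simple points by (G2).

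The following picture explains (5). A trajectory that passes a distance $\eta$ beyond the wall stays there for a time close to $2\sqrt{2\eta/\alpha}$. By (2), the log-density therefore has a cusp $2\kappa\sqrt{2\eta_+/\alpha}$, which a Lipschitz data density cannot share. Noise perturbs $\eta$ with variance $h\Sigma$. Averaging the likelihood over this perturbation gains half the variance of its logarithm, about $h\kappa^2\Sigma/(\alpha\eta)$. Integrating over $\eta\gtrsim\sqrt h+\delta$ gives the logarithm.

A proof must also exclude two competing contributions of the same order. One comes from the mean of the log-likelihood over the noise, and the other from degenerate tangencies.

### 4.2 Decomposition of the path integral

Let $0<\delta\le1$, and put
$$\epsilon=\sqrt h+\delta,\qquad L=\log(1/\epsilon),\qquad \phi=\nabla\cdot b_\delta.$$
Constants $C$ do not depend on $h$, $\delta$ or the noise path. Let $B_t=\int_0^tg\,dW$. The variable $R=1+\sup_{t\ne u}|B_t-B_u|/|t-u|^{1/4}$ has all moments. Define
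$$Y_t^\lambda(x)=x+\int_0^t(b_\delta-\lambda^2as_\delta)(Y^\lambda_u,u)\,du+\lambda B_t. \tag{6}$$

The noise in (1) is additive. Hence its output has the law of $(Y_T^{\sqrt h})^{-1}(x_T)$, with $x_T\sim\pi$ independent of $B$, and
$$q^h_\delta(x)=\mathbb E\big[\pi(Y^\lambda_T(x))\det\nabla Y^\lambda_T(x)\big]\quad\text{at }\lambda=\sqrt h. \tag{7}$$
The right side is even in $\lambda$. For fixed $\delta$ it is smooth, since the derivatives of the integrand are locally bounded by polynomials in $R$.

Put
$$F^\lambda(x)=\log\pi(Y_T^\lambda(x))+\int_0^T\phi(Y_t^\lambda(x),t)\,dt.$$
Let $\tilde{\mathbb E}$ denote expectation conditioned on $R\le h^{-1/2}$. This event is symmetric in $B$ and has probability $1-O(h)$. The function $e^{F^\lambda}$ is uniformly bounded, so Liouville's formula gives
$$q^h_\delta=\tilde{\mathbb E}\,e^{F^{\sqrt h}}+O(h),\qquad q_\delta^0=e^{F^0}.$$
On the conditioning event, $F^\lambda$ is uniformly bounded for $|\lambda|\le\sqrt h$ and $x$ in a bounded set. The left side of (4) therefore equals
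$$\tilde{\mathbb E}\Lambda(\sqrt h)-\Lambda(0)-\int\mathcal J\,dx+O(h), \tag{8}$$
where
$$\Lambda(\lambda)=\int\Phi(x,e^{F^\lambda})\,dx,\qquad \mathcal J(x)=\tilde{\mathbb E}\,\Phi(x,e^{F^{\sqrt h}})-\Phi(x,\tilde{\mathbb E}\,e^{F^{\sqrt h}}).$$
The next two statements hold under the hypotheses of Theorem 4.1, as $\epsilon\to0$.

**Proposition 4.3.** $\tilde{\mathbb E}\Lambda(\sqrt h)-\Lambda(0)=o(hL)$.

**Proposition 4.4.** *The measure $\nu$ is finite on bounded sets, and*
$$\int\mathcal J\,dx=2hL\int\Psi(x,q_0^0)\,d\nu+o(hL).$$

They are proved in Appendices C and D.

*Proof of Theorem 4.1.* Since $2L=\log\frac1{h+\delta^2}+O(1)$, the two propositions and (8) give (4) uniformly over $\delta>0$.

Now fix $h\ge0$ and let $\delta\to0$. The solutions of (6) converge to the ReLU solutions, which are bi-Lipschitz in $x$. By Fubini's theorem, for almost every $(x,B)$ the limit path is off the walls at almost every time. Lemma A.1 and Liouville's formula then show that $q^h_\delta$ converges almost everywhere, with uniform upper bounds and locally uniform positive lower bounds. The output laws converge weakly, so the limit is $q^h_0$. This also justifies (2). Dominated convergence extends (4) to $\delta=0$. ∎

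## 5. Analysis of a single neuron

Take $d=1$, $f=0$, $g^2=2$, and
$$s_\delta(x,t)=\alpha(t-t_*)-\kappa\,\sigma_\delta(x),\qquad \alpha>0,\quad\kappa\ne0,\quad0<t_*<T.$$
The only wall is $x=0$, and its only grazing point is $(0,t_*)$. Assumption G holds.

The grazing trajectory is $X_t=-\alpha(t-t_*)^2/2$, which starts at $x_*=-\alpha t_*^2/2$. The neuron is inactive along it, so $m_t=1$ and $\Sigma=2t_*$. For every compactly supported Lipschitz density $p$,
$$\mathrm{NLL}_\delta(h)-\mathrm{NLL}_\delta(0)=-\Big(\frac{\kappa^2t_*}{\alpha}\,p(x_*)+o(1)\Big)\,h\log\frac1{h+\delta^2}.$$
When $p(x_*)>0$, the leading effect of noise is determined by one trajectory, along which the ReLU neuron never fires.

## 6. Conclusions

Under Assumption G, tangencies between data trajectories and the kinks of a ReLU network produce a term $h\log(1/h)$ in the weak-noise expansion. Its coefficient comes from a variance, which fixes its sign. Smoothing the activation cuts off the logarithm, and the same coefficient reappears in the growth of the ordinary WKB term.

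**Limitations.** The result concerns continuous-time sampling with fixed weights and data. It does not estimate how small $h+\delta^2$ must be. In particular, it is consistent with the signs measured by Hirono et al. (2024), but does not prove them for their networks. We prove genericity by varying a time-dependent bias, and do not claim it for almost all weights with $c=0$. Data densities with jumps or unbounded support are not covered.

## References

- Azaïs, J.-M. and Wschebor, M. *Level Sets and Extrema of Random Processes and Fields.* Wiley, 2009.
- Cao, Y., Chen, J., Luo, Y. and Zhou, X. Exploring the optimal choice for generative processes in diffusion models: ordinary vs stochastic differential equations. arXiv:2306.02063, 2023.
- Hirono, Y., Tanaka, A. and Fukushima, K. Understanding diffusion models by Feynman's path integral. arXiv:2403.11262, 2024.
- Hodgkinson, L., van der Heide, C., Roosta, F. and Mahoney, M. W. Stochastic normalizing flows. arXiv:2002.09547, 2020.
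- Huang, C.-W., Lim, J. H. and Courville, A. A variational perspective on diffusion-based generative models and score matching. NeurIPS, 2021.
- Karras, T., Aittala, M., Aila, T. and Laine, S. Elucidating the design space of diffusion-based generative models. NeurIPS, 2022.
- Nordmark, A. B. Non-periodic motion caused by grazing incidence in an impact oscillator. *J. Sound Vib.* 145, 1991.
- Schaeffer, B. P., Rosa, R. M. S. and Valle, G. The effect of stochasticity in score-based diffusion sampling: a KL divergence analysis. arXiv:2506.11378, 2025.
- Simpson, D. J. W. and Kuske, R. The influence of localised randomness on regular grazing bifurcations with applications to impacting dynamics. arXiv:1502.02724, 2015.
- Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S. and Poole, B. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
- Sussmann, H. J. Bounds on the number of switchings for trajectories of piecewise analytic vector fields. *J. Differential Equations* 43, 1982.
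- Winterhalder, R. Unifying generative models with path integrals. arXiv:2608.12438, 2026.
- Zhang, Q. and Chen, Y. Fast sampling of diffusion models with exponential integrator. ICLR, 2023.

## A. Estimates for smoothed networks

For $r>0$ put
$$e_r(z)=r^{-1}e^{-c_0|z|/r},\qquad k_r(y)=\sum_je_r(\ell_j(y)),$$
where $c_0>0$ is a small constant depending on the weights. Moving $y$ by $O(r)$ changes $k_r$ by a bounded factor. In the next lemma, derivatives are taken in $y$.

**Lemma A.1.** *For $0<\delta\le1$ we have $|\mathcal N_\delta-\mathcal N_0|\le C\delta$ and $|\nabla\mathcal N_\delta|\le C$. Off the walls, $|\nabla\mathcal N_\delta-\nabla\mathcal N_0|\le C\delta k_\delta$. Moreover,*
$$|\nabla^2\mathcal N_\delta|\le Ck_\delta,\qquad |\nabla\mathcal N_\delta(y')-\nabla\mathcal N_\delta(y)|\le C\rho\,k_{\rho+\delta}(y)\quad\text{if }|y'-y|\le\rho. \tag{9}$$

*Proof.* The first two bounds follow layer by layer, and hold for every preactivation $z_\delta$ as well. Put $D=\min_j|\ell_j|$ and $E=e^{-c_0D/\delta}$. Inside a cell we prove by induction on the layer that
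$$|\nabla z_\delta-\nabla z_0|+\delta|\nabla^2z_\delta|\le CE.$$
If $z_0$ is nonconstant on the cell, it is a multiple of some $\ell_j$, so $|z_0|\ge2c_0D$. Hence
$$|\sigma_\delta'(z_\delta)-1_{z_0>0}|+\delta|\sigma_\delta''(z_\delta)|\le CE.$$
If $z_0$ is constant on the cell, then $|\nabla z_\delta|\le CE$. In either case the chain rule passes the estimate to the next layer.

It remains to prove the increment bound. For $\rho\le\delta$, integrate the bound on $\nabla^2\mathcal N_\delta$. For $\rho>\delta$ and $D(y)\le2\rho$, use $|\nabla\mathcal N_\delta|\le C$. Otherwise $y$ and $y'$ lie inside the same cell, and we compare both gradients with $\nabla\mathcal N_0$. ∎

**Lemma A.2.** *Let $\bar y$ lie on exactly one wall $\{\ell=0\}$. On a fixed ball around $\bar y$,*
$$\phi(y)=a(t)\chi_\delta(\ell(y))+\psi_\delta(y),$$
*where $\psi_\delta$ is Lipschitz uniformly in $\delta$. The profile satisfies*
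$$|\chi_\delta'|\le Ce_\delta,\qquad|\chi_\delta(z')-\chi_\delta(z)|\le C\rho\,e_{\rho+\delta}(z)\quad\text{if }|z'-z|\le\rho,$$
*and $a(t)\int_{\mathbb R}\chi_\delta'$ is the jump of $\nabla\cdot b$ across the wall.*

*Proof.* For each neuron with $z_0(\bar y)\ne0$, replace the activation by the linear branch of ReLU that it uses at $\bar y$. Call the result $\hat{\mathcal N}_\delta$. Near $\bar y$, each replacement is exponentially small in $C^2$, while the derivatives of $\sigma_\delta$ grow only as powers of $1/\delta$. So $\mathcal N_\delta-\hat{\mathcal N}_\delta$ is uniformly bounded in $C^2$ there.

At $\delta=0$, each remaining neuron has a preactivation that is a multiple of $\ell$ on either side of the wall, because no other wall passes through $\bar y$. Fix a direction tangent to the wall. By induction on the layer, the derivative of every preactivation of $\hat{\mathcal N}_\delta$ in this direction is a constant independent of $\delta$. This constant is zero for the remaining nonlinear neurons.

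Thus $\nabla\hat{\mathcal N}_\delta$ depends only on $\ell$. Define $\chi_\delta(\ell)=-\nabla_x\cdot\hat{\mathcal N}_\delta$. The proof of Lemma A.1 applies to $\hat{\mathcal N}_\delta$ with this single wall. It gives the stated bounds and the limits of $\chi_\delta$ at $\pm\infty$. ∎

## B. Time spent near the walls

Fix a closed ball $K\subset\mathbb R^d$. Its *tube* is the compact set $\{y_t(x):x\in K,\ 0\le t\le T\}$. Put
$$M_r(x)=\int_0^Tk_r(y_t(x))\,dt.$$
For a set of times $I$, let $\Theta_j(x,r)=|\{t\in I:|\ell_j(y_t(x))|\le r\}|$. We will use the identity
$$\int_Ie_r(\ell_j(y_t(x)))\,dt=\int_0^\infty c_0e^{-c_0z}\,\frac{\Theta_j(x,rz)}r\,dz. \tag{10}$$

### B.1 A bound on the number of turns

**Lemma B.1.** *There is an $N$ such that, for every $x\in K$ and every $j$, the function $\ell_j(y_t(x))$ is monotone on each of at most $N$ intervals partitioning $[0,T]$.*

*Proof.* Let $\mathcal F$ be the finite family of all $\ell_j$ and $V_P\ell_j$. Call a member *signed* on a time interval if, along the trajectory, it is nonnegative throughout or nonpositive throughout. Let $I$ be a closed interval shorter than a small constant chosen below. Let $\mathcal G$ be the set of members that are not signed on $I$.

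Choose a cell $P$ containing the average of $y_t$ over $I$. For each $\ell_j\notin\mathcal G$, take the half-space bounded by $H_j$ that contains $P$. The path lies in the intersection of these half-spaces. The cells in this convex set are connected through facets on walls from $\mathcal G$. Across each facet, the fields differ by a multiple of the corresponding $\ell_j$. Consequently,
$$|b(y_t)-b_P(y_t)|\le C\max_{\varphi\in\mathcal G}|\varphi(y_t)|\qquad(t\in I). \tag{11}$$
If $\mathcal G$ is empty, the path stays in $P$ and every $\ell_j$ is monotone. Otherwise we will split $I$ into a bounded number of intervals, on each of which some member of $\mathcal G$ is signed. Induction on $|\mathcal G|$ then proves the lemma.

*A Taylor formula.* Put $z_k(t)=(V_P^k\varphi(y_t))_{\varphi\in\mathcal G}$, with the maximum norm. The ring of analytic germs is Noetherian. So locally some $V_P^n\varphi$ lies in the ideal generated by its predecessors, and differentiation gives the same for all larger $n$. By compactness, one $n$ gives $|z_n|\le C\sum_{k<n}|z_k|$ on the tube. Also $\dot z_k=z_{k+1}+O(|z_0|)$, by (11).

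For $t,t+u\in I$, put $Z_k(s)=u^kz_k(t+su)$ for $k<n$ and $0\le s\le1$. Then $Z_k'=Z_{k+1}+O(|u||Z|)$, with the convention $Z_n=0$. Gronwall's inequality gives
$$\Big|z_0(t+u)-\sum_{k<n}z_k(t)\frac{u^k}{k!}\Big|\le C|u|\max_{k<n}A_k(u),\qquad A_k(u)=\frac{|z_k(t)|\,|u|^k}{k!}.$$
Take $I$ short enough that $C|u|\le1/2$. Not all $z_k(t)$ vanish, since otherwise $z_0\equiv0$ on $I$.

Say that $k$ *dominates* at $u\ne0$ if $A_k(u)>2nA_i(u)$ for all $i\ne k$. In that case, the member of $\mathcal G$ giving the largest component of $z_k(t)$ is nonzero at time $t+u$. The values of $\log|u|$ at which no index dominates are covered by at most $n^2$ intervals of length $2\log(2n)$. This has two consequences.

1. Some member of $\mathcal G$ is signed immediately to the right of $t$.
2. There is an $n_1$, depending only on $n$, with the following property. Suppose $t+u_1,\dots,t+u_{n_1}\in I$ lie strictly on one side of $t$, with $|u_{i+1}|\ge2|u_i|$. Then between some two consecutive ones, some member of $\mathcal G$ has no zero.

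*Counting.* Every set of $2^{i+j}$ real numbers contains a base point together with either $i$ points to its right, or $j$ points to its left, whose distances from it successively at least double. To see this, bisect the convex hull and use induction. If the left half has at least half the points, apply the claim for $(i-1,j)$ there, and append the maximum if the sequence found points right. The other case is symmetric.

Now start at $t_1=\min I$. Let $t_{i+1}$ be the largest time in $I$ such that some member of $\mathcal G$ is signed on $[t_i,t_{i+1}]$. By item 1 the sequence strictly increases until it reaches $\max I$. Every member of $\mathcal G$ has a zero between $t_i$ and $t_{i+2}$. By item 2 and the counting claim, there are fewer than $4^{n_1}$ points $t_1,t_3,t_5,\dots$. This is the required splitting. ∎

By Lemma B.1, each trajectory from $K$ satisfies
$$|\{t:|\ell_j|\le r,\ |\dot\ell_j|\ge v\}|\le2Nr/v. \tag{12}$$

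**Lemma B.2.** *Let $A\subset K$ and $I\subset[0,T]$ be compact. If no $y_t(x)$ with $(x,t)\in A\times I$ is a grazing point, then $\int_Ik_r(y_t(x))\,dt$ is bounded uniformly in $x\in A$ and $r>0$.*

*Proof.* By compactness there is an $r_0$ such that $|\ell_j|\le r_0$ implies $|\dot\ell_j|\ge r_0$ on this set. So $\Theta_j(x,r)\le Cr$, by (12) for $r\le r_0$ and trivially for $r>r_0$. Apply (10). ∎

### B.2 Simple tangencies

Let $S^*$ be the set of initial points whose trajectory has a grazing point that is not simple.

**Lemma B.3.** *Each $\bar x\in S$ has a neighborhood $U$, disjoint from $S^*$, and a closed interval $I$ around its grazing time with the following properties. The function*
$$\eta(x)=\max_{t\in I}\ell(y_t(x))$$
*is $C^1$ on $U$, with nonzero gradient. We have $S\cap U=\{\eta=0\}$, and $\nabla\eta=m_0$ there. For all $r>0$,*
$$M_r(x)\le C+C\begin{cases}(\eta+r)^{-1/2},&\eta\ge0,\\ r^{-1/2}e^{-c_0|\eta|/(2r)},&\eta<0.\end{cases} \tag{13}$$
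*Also, for every constant $\zeta>-\eta$,*
$$\int_Ie_r(\ell(y_t(x))+\zeta)\,dt\le C(\eta+\zeta)^{-1/2}. \tag{14}$$

*Proof.* Write $l_t=\ell(y_t(x))$. Its derivative is Lipschitz, and almost everywhere $\ddot l_t=V_P^2\ell(y_t(x))$ for a cell $P$ containing the path. Choose $I$ and then $U$ small. On $I$, the path meets no other wall, $\ddot l$ is close to $-\alpha(\bar x)$, and $l$ has a unique interior maximum at a time $t_*(x)$. Outside the interior of $I$ there is no grazing. So the path grazes exactly when $\eta=0$, and then the grazing is simple.

Every such path meets the walls at finitely many times. Difference quotients of the flow solve linear equations whose bounded coefficients converge almost everywhere to $\nabla b(y_t(x))$. Hence $X_t$ is differentiable on $U$. By dominated convergence, $\nabla X_t$ is jointly continuous. The envelope theorem gives $\nabla\eta=(\nabla X_{t_*})^\top w\ne0$. The same argument shows that the quantities in (2) and (3) are continuous on $S\cap U$.

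Finally, $|\dot l_t|$ is comparable to $\sqrt{\eta-l_t}$ on $I$. The time spent in $|l|\le r$ is therefore at most $Cr/\sqrt{\eta+r}$ if $\eta\ge0$, and at most $C\sqrt r\,1_{r>|\eta|}$ if $\eta<0$. Now (10) and Lemma B.2 give (13). The same calculation for $l+\zeta$ gives (14). ∎

The set $S\cup S^*$ is closed, so Lemma B.3 shows that $S^*$ is closed.

### B.3 Global estimates

**Lemma B.4.** *Under Assumption G, the following hold uniformly in $r,r'>0$.*

*(a) $\int_KM_r\le C$ and $\int_KM_rM_{r'}\le C(1+\log_+(1/r'))$.*

*(b) For every $\theta>0$ there is an open set $O\supset S^*\cap K$ such that*
$$\int_{O\cap K}M_rM_{r'}\le\theta\log_+(1/r')+C_\theta.$$

*(c) For all $\theta,\tau>0$,*
$$\int_K\iint_{|t-u|>\tau}k_r(y_t(x))\,k_{r'}(y_u(x))\,dt\,du\,dx\le\theta\log_+(1/r')+C_{\theta,\tau}.$$

*Proof.* For $A\subset K$, consider the estimate
$$\big|\{(x,t)\in A\times[0,T]:|\ell_j(y_t(x))|\le r,\ |\dot\ell_j(y_t(x))|\le v\}\big|\le\beta^2rv\qquad(r,v\le r_0). \tag{15}$$
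The flow changes volume by a bounded factor, so we may estimate the corresponding volume in the tube. By (G1), the grazing points of $H_j$ in $P$ that lie in the tube are covered by finitely many relatively compact charts. Their coordinates are $(\ell_j,V_P\ell_j,z)$, with $z\in\mathbb R^{d-1}$. For small $r_0$, these charts contain all points counted in (15). This proves (15) for $A=K$ with some $\beta$.

Let $\mathcal Z$ be the compact set of grazing points on trajectories from $S^*\cap K$. By (G2), its $z$-projection in each chart is null. So a small neighborhood of $\mathcal Z$ has $z$-projections of arbitrarily small measure. If $O$ and $r_0$ are small, compactness places all points counted in (15) for $A=O\cap K$ in that neighborhood. Thus (15) holds for $A=O\cap K$ with $\beta$ as small as we wish. For $d=1$, both $\mathcal Z$ and $O$ are empty.

For a measurable $E\subset A$ and $r,v\le r_0$, (12) and (15) give
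$$\int_E\Theta_j(x,r)\,dx\le\beta^2rv+2Nr|E|/v.$$
Choose $v=\min(r_0,|E|^{1/2}/\beta)$. For $r>r_0$, use $\Theta_j\le Tr/r_0$ instead. Then (10) yields, for every $r$,
$$\int_EM_r\le C\beta|E|^{1/2}+C|E|/r_0,$$
where $C$ is independent of $\beta$ and $r_0$.

The decreasing rearrangement of $M_r|_A$ is therefore at most $C\beta s^{-1/2}+C/r_0$. We also have $M_{r'}\le C/r'$. Apply the Hardy–Littlewood rearrangement inequality, using the latter bound for $s<r'^2$. This gives
$$\int_AM_rM_{r'}\le C\beta^2\log_+(1/r')+C_{\beta,r_0},$$
which proves (a) and (b).

For (c), use (b) on $O$. Each point of the compact set $K\setminus O$ has at most one grazing time. On a neighborhood of it, Lemma B.2 applies outside a time interval of length $\tau$. If $|t-u|>\tau$, at least one of $t,u$ lies outside this interval. The inner double integral is then at most $C_{\theta,\tau}(M_r+M_{r'})$. A finite cover and (a) finish the proof. ∎

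## C. Proof of Proposition 4.3

Fix a noise path with $\sqrt hR\le1$, and let $|\lambda|\le\sqrt h$. Put $\xi^\lambda=\partial_\lambda Y^\lambda$ and $\omega^\lambda(x)=(q\partial_q\Phi)(x,e^{F^\lambda(x)})$. Then
$$\xi_t^\lambda=B_t+\int_0^t\big[(\nabla b_\delta-\lambda^2a\nabla s_\delta)\xi_u^\lambda-2\lambda as_\delta\big]du, \tag{16}$$
with coefficients evaluated at $(Y_u^\lambda,u)$. Also
$$\Lambda'(\lambda)=\int\omega^\lambda\,\nabla\log\pi(Y^\lambda_T)\cdot\xi_T^\lambda\,dx+\int_0^T\!\!\int\omega^\lambda\,\nabla\phi(Y_t^\lambda,t)\cdot\xi_t^\lambda\,dx\,dt. \tag{17}$$
Since $\xi^0$ is linear in $B$, we have $\tilde{\mathbb E}\Lambda'(0)=0$.

The factor $\nabla\phi$ becomes singular as $\delta\to0$. We change variables so that it does not depend on $\lambda$. For each $t$, define $x'$ by
$$Y_t^\lambda(x')=Y_t^0(x).$$
Choose the ball $K$ so that its interior contains the spatial support of $\Phi$, together with every $x$ for which $x'$ lies in that support. Put $\rho=C_1\sqrt hR$, with $C_1\geq1$ large, and $r=\rho+\delta\ge\epsilon$. For $x\in K$, Gronwall's inequality gives
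$$|Y_u^0(x)-X_u(x)|\le C\delta,\qquad|Y^\lambda_u(x)-Y^0_u(x)|\le\rho, \tag{18}$$
$$|Y_u^\lambda(x')-Y_u^0(x)|\le\rho\min(1,|u-t|^{1/4}). \tag{19}$$

For $\hat x\in\{x,x'\}$, put
$$\mathcal D(\hat x)=\int_0^T|\nabla b_\delta(Y_u^\lambda(\hat x),u)-\nabla b_\delta(Y_u^0(x),u)|\,du.$$
The quantities $\omega^\lambda$, $\xi_t^\lambda/R$ and $(\det\nabla Y_t^\lambda)^{\pm1}$ are bounded. Their values at $(\lambda,\hat x)$ and $(0,x)$ differ by at most $C(\rho+\mathcal D(\hat x))$. This follows, respectively, from the definition of $F^\lambda$, from (16), and from Liouville's formula.

By (9) and (18), $\mathcal D(x)\le C\rho M_r(x)$. Lemma B.4(a) then shows that the first term of (17) differs from its value at $\lambda=0$ by at most $C\rho R$.

After the change of variables, the second term is
$$\int_0^T\!\!\int_K\nabla\phi(Y_t^0(x),t)\cdot\Big[\omega^\lambda(x')\,\xi_t^\lambda(x')\,\frac{\det\nabla Y_t^0(x)}{\det\nabla Y_t^\lambda(x')}\Big]dx\,dt.$$
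The first factor is at most $Ck_\delta(y_t(x))$. The bracket differs from its value at $\lambda=0$ by at most $CR(\rho+\mathcal D(x'))$. Fix $\tau\in(0,1)$ and put $r_1=\rho\tau^{1/4}+\delta\ge\tau^{1/4}\epsilon$. By (9) and (19),
$$\mathcal D(x')\le C\rho\Big(\tau^{1/4}M_{r_1}(x)+\int_{|u-t|>\tau}k_r(y_u(x))\,du\Big).$$
Parts (a) and (c) of Lemma B.4 now give
$$|\Lambda'(\lambda)-\Lambda'(0)|\le C\sqrt hR^2\big[(\tau^{1/4}+\theta)L+C_{\theta,\tau}\big].$$
Integrate over $0\le\lambda\le\sqrt h$, take $\tilde{\mathbb E}$, and divide by $hL$. Letting $\epsilon\to0$ and then $\theta,\tau\to0$ proves the proposition. ∎

## D. Proof of Proposition 4.4

Keep $K$, $\rho$ and $r$ from Appendix C, and put $G=F^{\sqrt h}-F^0$. On the conditioning event, (9) and (18) give
$$|G|\le C\min\{1,\ \rho(1+M_r(x))\}. \tag{20}$$
Taylor expansion of $\Phi$ gives
$$\mathcal J=\tfrac12\Psi(x,q_\delta^0)\,\widetilde{\mathrm{Var}}(G)+O(\tilde{\mathbb E}|G|^3),\qquad|\mathcal J|\le C\,\tilde{\mathbb E}G^2. \tag{21}$$

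### D.1 The limit near a simple tangency

Take $U$, $I$ and $\eta$ from Lemma B.3, small enough that the paths on $I$ stay well inside the ball of Lemma A.2. Consider any sequence along which
$$x\to\bar x\in S\cap U,\qquad\eta=\eta(x)>0,\qquad\epsilon/\eta\to0.$$
The quantities $t_*$, $\alpha$, $\kappa$ and $\Sigma$ below belong to $\bar x$. Let $\xi$ solve
$$\xi_t=B_t+\int_0^t\nabla b(y_u(\bar x))\xi_u\,du.$$
We claim that, for each noise path with $R<\infty$,
$$\sqrt{\eta/h}\;G\longrightarrow\kappa\sqrt{2/\alpha}\;w\cdot\xi_{t_*}. \tag{22}$$

First, $(Y^{\sqrt h}-Y^0)/\sqrt h\to\xi$ uniformly in time. Indeed, the quotient solves a linear equation with forcing $B+O(\sqrt h)$. Its coefficients are bounded, and by Lemma A.1 they converge whenever $y_t(\bar x)$ is off the walls.

Write
$$l_t=\ell(y_t(x)),\qquad l_t^\delta=\ell(Y_t^0(x),t),\qquad\zeta_t=w\cdot(Y_t^{\sqrt h}-Y_t^0).$$
Both $l^\delta-l$ and its time derivative are $O(\delta)$. For a small fixed $\tau$, let $I_\tau=[t_*-\tau,t_*+\tau]$. Estimate (9) and Lemmas A.2 and B.2 give
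$$G=\int_{I_\tau}a(t)\big[\chi_\delta(l_t^\delta+\zeta_t)-\chi_\delta(l_t^\delta)\big]dt+O_\tau(\sqrt hR).$$

Put $\zeta=\sqrt h\,w\cdot\xi_{t_*}$. Eventually $|\zeta_t-\zeta|\le C\sqrt hR\tau^{1/4}$ on $I_\tau$. By Lemma A.2 and (14), replacing $\zeta_t$ by $\zeta$ changes the integral by at most $CR\tau^{1/4}\sqrt{h/\eta}$. What remains is
$$\int_0^\zeta\int_{I_\tau}a(t)\chi_\delta'(l_t^\delta+z)\,dt\,dz. \tag{23}$$

Let $\beta=\sqrt{\epsilon\eta}$, so that $\epsilon\ll\beta\ll\eta$. Where $|l_t|>\beta$, the integrand is eventually bounded by $Ce^{-c_0\beta/(4\delta)}e_{4\delta}(l_t)$. By (14), these times contribute $o(\eta^{-1/2})$ to the inner integral.

The times with $|l_t|\le\beta$ form two intervals that shrink to $t_*$. On their convex hull, $\ddot l=-\alpha+o(1)$ almost everywhere. Hence on both intervals
$$|\dot l_t^\delta|=(1+o(1))\sqrt{2\alpha\eta}.$$
Use $l_t^\delta$ as the integration variable on each interval. We have $\int|\chi_\delta'|\le C$, and the mass of $\chi_\delta'$ outside $[-\beta/2,\beta/2]$ tends to zero. So each interval contributes $(\kappa+o(1))/\sqrt{2\alpha\eta}$, uniformly in $z$. Substitute this in (23), and then let $\tau\to0$. This proves (22).

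The variable $w\cdot\xi_{t_*}=\int_0^{t_*}m_t\cdot dB_t$ is centered Gaussian with variance $\Sigma$. By (13) and (20), the left side of (22) is bounded by $CR$ on the conditioning event. Its conditional moments therefore converge, and $\tilde{\mathbb E}|G|^3=o(h/\eta)$. Also $q_\delta^0(x)\to q_0^0(\bar x)$ by dominated convergence. Thus (21) gives
$$\frac\eta h\,\mathcal J(x)\longrightarrow\Psi(\bar x,q_0^0(\bar x))\,\frac{\kappa^2\Sigma}{\alpha}. \tag{24}$$

### D.2 Integration over initial points

Shrink $U$ so that $\eta$ is the first of a system of $C^1$ coordinates. Let $\varphi$ be continuous with compact support in $U$. Since (24) holds along every sequence as above, it holds uniformly on the part of $\operatorname{supp}\varphi$ where
$$\epsilon L\le\eta\le1/L.$$
Over this range, $\int d\eta/\eta=L-2\log L$.

By (13), (20) and (21), the region $\eta<0$ contributes $O(h)$. The regions $0\le\eta<\epsilon L$ and $\eta>1/L$ contribute $O(h\log L)$. Since $|\nabla\eta|=|m_0|$ on $S$, we obtain
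$$\frac1{hL}\int\varphi\,\mathcal J\,dx\longrightarrow2\int\varphi\,\Psi(x,q_0^0)\,d\nu. \tag{25}$$
Near a point whose trajectory does not graze, $\mathcal J=O(h)$ by Lemma B.2. A partition of unity extends (25) to every continuous $\varphi$ with compact support in $\operatorname{int}K\setminus S^*$.

The same argument gives (25) with $\mathcal J$ replaced by $\frac12\widetilde{\mathrm{Var}}(G)$ and $\Psi$ by $1$. By (20) and Lemma B.4(a), $\int_K\tilde{\mathbb E}G^2\le ChL$. Hence $\nu(\operatorname{int}K)<\infty$, and $K$ can be taken arbitrarily large.

Finally, take $O$ from Lemma B.4(b). Then
$$\int_{O\cap K}|\mathcal J|\,dx\le Ch(\theta L+C_\theta).$$
Apply (25) to a cutoff $0\le\varphi\le1$ that equals one on the spatial support of $\Phi$ outside $O$. Let such cutoffs increase to one on $\operatorname{int}K\setminus S^*$, and then let $\theta\to0$. Since $\nu(S^*)=0$, the proposition follows. ∎

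## E. Proof of Proposition 3.1

The walls and the spatial Lipschitz constant of $b$ do not depend on $c$. A wall with $w=0$ has no grazing points. Fix a wall $H=\{\ell=0\}$ with $w\ne0$, and write
$$c=c'+\vartheta w/|w|^2,\qquad w\cdot c'(0)=0,$$
where $c'$ is a polynomial and $\vartheta\in\mathbb R$. Then $\dot\ell=a(t)(\psi_{c'}(y)-\vartheta)$, with $\psi_{c'}$ locally Lipschitz and analytic on each cell. Sard's theorem, applied to these analytic pieces restricted to $H$, gives (G1) for almost every $\vartheta$.

For (G2), fix $y=(x,t)\in H$ with $0<t<T$, lying on no other wall. The biases for which $y$ grazes form an affine hyperplane $\Pi_y$, which is a graph over $c'$. We show that $y$ is simple for almost every $c\in\Pi_y$.

Adding $\mu(u-t)w$ to $c(u)$ preserves $\Pi_y$ and changes $\ddot\ell(y)$ by $-\mu a(t)|w|^2$. So $\ddot\ell(y)\ne0$ almost everywhere on $\Pi_y$.

Next fix a wall $H_k$ with $w_k\neq0$, possibly $H$ itself. Add $\mu(u-t)^nw_k$ to $c(u)$, which again preserves $\Pi_y$. Let $l(t',\mu)$ be the value of $\ell_k$ at time $t'$ on the resulting trajectory through $y$. The difference of two such trajectories solves a forced linear equation with uniformly bounded coefficients. Hence
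$$l(t',\mu)-l(t',\mu')=-(\mu-\mu')\int_t^{t'}a(u)(u-t)^n\,w_k\cdot\mathcal U(t',u)w_k\,du,$$
where the propagator satisfies $\|\mathcal U(t',u)-\mathrm{Id}\|\le C|t'-u|$.

Under the probability weight proportional to $|u-t|^n$, the mean of $|t'-u|$ is at most $T/(n+2)$. So for $n$ large, depending only on the weights and the schedule,
$$|l(t',\mu)-l(t',\mu')|\ge C^{-1}|t'-t|^{n+1}|\mu-\mu'|. \tag{26}$$

We now use the covering argument of Bulinskaya's lemma (see Azaïs & Wschebor, 2009). Restrict to bounded $\mu$ and to $|t'-t|\ge\tau$. Divide these times into $O(1/s)$ intervals of length at most $s$. If the trajectory grazes $H_k$ in one of them, then $|l|\le Cs^2$ at its left endpoint. By (26), this confines $\mu$ to a set of diameter $O(s^2)$. The exceptional values of $\mu$ therefore have measure $O(s)$, and hence measure zero. Let $\tau\to0$, exhaust the range of $\mu$, and take the union over $k$. By Fubini's theorem, $y$ is simple for almost every $c\in\Pi_y$.

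This holds for $\mathcal H^d$-almost every $y\in H$ with $0\le t\le T$. Let $\mathcal B_{c'}$ be the set of such $y$ that fail to be simple for the bias $(c',\psi_{c'}(y))$. By Fubini's theorem again, $\mathcal B_{c'}$ is $\mathcal H^d$-null for almost every $c'$. The coarea formula then gives
$$\mathcal H^{d-1}\big(\mathcal B_{c'}\cap\{\psi_{c'}=\vartheta\}\big)=0$$
for almost every $\vartheta$. This is (G2) on $H$, and there are finitely many walls. ∎
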